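\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Hom}{\operatorname{Hom}}

\title{Enumerating Subgraph Instances Using Even Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subject of this paper is a theorem of Afrati, Fotakis, and Ullman. Suppose a fixed $p$-node ``sample'' graph can be partitioned into $q$ single nodes, some edges, and some odd cycles. Then its instances in a ``data graph'' with $n$ nodes and $m$ edges can be listed in time $O(n^qm^{(p-q)/2})$, and on random data one round of map-reduce does the job with the same total work. We prove both statements with one count. Deleting a node of an odd cycle leaves a path with an even number of nodes, and so does splitting that node in two. Both paths have perfect matchings, and one use of the Cauchy--Schwarz inequality then bounds the search. There is no ordering by degree, no separation of high and low degrees, no induction, and no assumption of random data. With constant-time index lookups, as in the original theorem, the bound on total work holds for every data graph and every hash function, apart from the time the reducers need to read their input. That time is also within the bound when there are $O(\sqrt m)$ buckets, the range in which the original analysis applies.
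\end{abstract}

\section{Introduction}
\label{intro-sect}

We consider the task of listing every copy of a small fixed graph $S$ (the \emph{sample graph}) in a large graph $G$ (the \emph{data graph}). The main result of Afrati, Fotakis, and Ullman on the cost of this computation \cite[Theorem~7.2 and the remark after it]{AFU} has two parts. First, if $S$ has $p$ nodes and decomposes into $q$ single nodes together with edges and odd cycles, then there is a serial algorithm with running time $O(n^qm^{(p-q)/2})$. Second, this algorithm is \emph{convertible}: spreading it over the reducers of one map-reduce round does not raise the order of the total work. We give a short proof in which the first part is just the case of a single reducer.

\subsection{The Model and Its Costs}
\label{costs-subsect}

Graphs are simple and undirected. The data graph has $n$ nodes and $m\ge1$ edges. The sample graph has $p\ge2$ nodes (one node is a trivial case), and constants may depend on it. An \emph{instance} is a subgraph of $G$, not necessarily induced, that is isomorphic to $S$. As in \cite[Section~7]{AFU}, a list of edges can be indexed in linear time, so that testing for an edge or locating an adjacency list and its length takes constant time.\footnote{If the indexes are hash tables, the time to build them is an expectation. Nothing else in this paper is random.} Comparing or hashing node names also takes constant time.

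We use the mapping scheme of \cite{AU10} and \cite[Sections~4.5 and~6.1]{AFU}. A function $h$ hashes the nodes of $G$ into buckets $1,\ldots,b$. A \emph{reducer} is a list $r$ that gives a bucket $r(X)$ to each node $X$ of $S$.\footnote{Lists that are rearrangements of one another get the same input. They may be merged into one reducer, as in \cite[Section~4.5]{AFU}, which affects only constant factors.}
\begin{enumerate}
\item An edge $(u,v)$ is sent to $r$ if $h(u)=r(X)$ and $h(v)=r(Y)$ for some $X\ne Y$. Thus it goes to at least $b^{p-2}$ and at most $p^2b^{p-2}$ reducers.
\item If $q>0$, a node $u$ is sent to $r$ if $h(u)=r(X)$ for some $X$. Thus it goes to at most $pb^{p-1}$ reducers.
\end{enumerate}
A reducer that receives nothing is not run. The \emph{communication cost} $C$ is the total number of edges and nodes received. The \emph{computation cost} is the sum of the running times of the reducers.

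In \cite{AFU}, convertibility means that on random data the computation cost is, with high probability, of the order of the serial time bound. The argument there takes every reducer to have $O(n/b)$ nodes and $O(m/b^2)$ edges. Some reducer receives an edge, so this premise requires $b=O(\sqrt m)$.

\subsection{Outline and Contributions}
\label{outline-subsect}

Section~\ref{tri-sect} shows the idea on triangles. Section~\ref{paths-sect} gives the only lemma we need, followed by the algorithm. Section~\ref{cost-sect} proves the main theorem (Theorem~\ref{main-th}): for all $G$, $b$, and $h$, the computation cost is $O(n^qm^{(p-q)/2}+C)$, and the term $C$ can be dropped when $b=O(\sqrt m)$. This contains both parts of the original result, and it removes the assumption of random data. The proof uses no outside result except the Cauchy--Schwarz inequality.

Section~\ref{extra-sect} is not needed for the main theorem. It recalls why the bound matches the lower bound of Alon \cite{Alon81}, and it applies the same accounting to connected sample graphs in data graphs of bounded degree.

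\subsection{Related Work}
\label{rel-work-subsect}

The decomposition into edges and cycles goes back to Alon \cite{Alon81}. To handle odd cycles, \cite{AFU} sorts the nodes by degree and enters each cycle at its least node. The sampling algorithms of Assadi, Kapralov, and Khanna \cite{AKK} and of Fichtenberger, Gao, and Peng \cite{FGP} do the same. They build a cycle of length $2k+1$ from $k$ edges and one further neighbor, and our search has this shape too.

The serial bound also follows from worst-case optimal join algorithms \cite{NPRR,NRR}. Ngo, Porat, R\'e, and Rudra \cite{NPRR} treat even cycles by taking alternate edges, and they reduce odd cycles to a triangle join. The work closest to ours is that of Ngo, R\'e, and Rudra \cite{NRR}. They analyze triangles by bounding a minimum by a geometric mean and then applying Cauchy--Schwarz, and we borrow that step. The inequality in our Lemma~\ref{paths-lemma} is a consequence of their query decomposition lemma, which they prove by applying H\"older's inequality once for each attribute. Scanning the shorter of two adjacency lists is older still; see Chiba and Nishizeki \cite{CN85}. Capelli, Irwin, and Salvati \cite{CIS} give a very simple join algorithm, but it loses polylogarithmic factors, and an explicit running time requires a separate bound on the output size.

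Confining each variable to its own bucket is part of the multiway join of \cite{AU10}, and Wu and Suciu \cite{WS} combine it with a worst-case optimal join in a multicore system. Silvestri \cite{Sil} points out that \cite{AFU} relies on random input, and handles arbitrary input in external memory by random coloring and a separate treatment of high degrees.

Our contribution is the proof of Lemma~\ref{paths-lemma} from two perfect matchings, and the observation that this lemma pays for all the reducers at once.

\section{Triangles and Short Paths}
\label{tri-sect}

Write $d(u)$ for the degree of $u$ in $G$. To find triangles, take each of the $2m$ ordered edges $(u,v)$, and look for the third node in the shorter of the adjacency lists of $u$ and $v$. The sum $\sum_{(u,v)}d(u)d(v)$ counts the walks $x,u,v,y$. Such a walk is determined by its first and last edges, so there are at most $(2m)^2$ of them. By Cauchy--Schwarz, the number of third nodes tried is
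\[
\sum_{(u,v)}\min\{d(u),d(v)\}\le\sum_{(u,v)}\sqrt{d(u)d(v)}\le\sqrt{2m\cdot(2m)^2}=(2m)^{3/2}.
\]

Now let $\Gamma_j(u)$ be the list of neighbors of $u$ in bucket $j$. Choosing the shorter list separately in each bucket never makes us try more nodes:
\begin{equation}
\label{bucket-eq}
\sum_{j=1}^b\min\{|\Gamma_j(u)|,|\Gamma_j(v)|\}\le\min\{d(u),d(v)\}.
\end{equation}
Indeed, the left side is at most $\sum_j|\Gamma_j(u)|=d(u)$, and likewise at most $d(v)$. The general case uses only these two observations.

\section{Sample Graphs and Even Paths}
\label{paths-sect}

\begin{definition}
A \emph{decomposition} of $S$ is a partition of its nodes into single nodes (called isolated nodes in \cite{AFU}), pairs joined by an edge, and node sets of odd cycles. The graph $S$ may have any further edges within or between the parts.
\end{definition}

Fix a decomposition with $q$ single nodes and $c$ odd cycles. For a graph $F$, let $\Hom(F)$ be the set of maps from the nodes of $F$ to the nodes of $G$ that send edges to edges. These maps need not be one-to-one.

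\subsection{Deleting and Splitting a Node}
\label{split-subsect}

On the $i$th cycle choose any node $Z_i$, and let $U_i$ and $V_i$ be its two neighbors on the cycle. We form two graphs.
\begin{enumerate}
\item $S^-$ is the disjoint union of the pairs and the cycles, with every $Z_i$ deleted. The single nodes and the further edges of $S$ are left out.
\item $S^+$ is $S^-$ with one new leaf attached to each $U_i$ and another attached to each $V_i$. In other words, $Z_i$ is split in two.
\end{enumerate}
Each is a disjoint union of \emph{even paths}, meaning paths with an even number of nodes, so each has a perfect matching. If the matching of $S^-$ has $t$ edges, then that of $S^+$ has $t+c$ edges, and $p=q+2t+c$.

\begin{lemma}
\label{paths-lemma}
For $g\in\Hom(S^-)$, let $\mu(g)=\prod_{i=1}^c\min\{d(g(U_i)),d(g(V_i))\}$. Then
\[
\sum_{g\in\Hom(S^-)}\mu(g)\le(2m)^{(p-q)/2}.
\]
\end{lemma}

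\begin{proof}
A map is determined by the ordered edges to which it sends a perfect matching. Hence $|\Hom(S^-)|\le(2m)^t$ and $|\Hom(S^+)|\le(2m)^{t+c}$. Each $g\in\Hom(S^-)$ extends to exactly $\prod_i d(g(U_i))\,d(g(V_i))\ge\mu(g)^2$ members of $\Hom(S^+)$. By Cauchy--Schwarz,
\[
\Bigl(\sum_g\mu(g)\Bigr)^2\le|\Hom(S^-)|\sum_g\mu(g)^2\le|\Hom(S^-)|\,|\Hom(S^+)|\le(2m)^{2t+c}.\qedhere
\]
\end{proof}

\subsection{The Algorithm}
\label{alg-subsect}

A \emph{frame} is a map from the nodes of $S^-$ to the nodes of $G$ that sends the $t$ matching edges to edges. There are $(2m)^t$ frames. Reducer $r$ visits every frame $g$ such that $h(g(X))=r(X)$ for all nodes $X$ of $S^-$, and does the following.
\begin{enumerate}
\item Discard $g$ unless $g\in\Hom(S^-)$.
\item Give a list to each remaining node of $S$. A single node $X$ gets the whole bucket $r(X)$. The node $Z_i$ gets the shorter of $\Gamma_j(g(U_i))$ and $\Gamma_j(g(V_i))$, where $j=r(Z_i)$. Discard $g$ if some list is empty.
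\item Extend $g$ in all possible ways by choosing one entry from each list. Call the resulting maps \emph{candidates}.
\item Output a candidate $f$ if it is one-to-one, belongs to $\Hom(S)$, and is lexicographically first, by node names, among the maps $f\circ\sigma$ with $\sigma$ an automorphism of $S$.
\end{enumerate}
The serial algorithm is the case $b=1$.

\begin{example}
\label{penta-ex}
Let $S$ be the pentagon $X_1X_2X_3X_4X_5$, with $Z_1=X_5$ and $b=1$. Then $S^-$ and $S^+$ are paths with four and six nodes. They have at most $(2m)^2$ and $(2m)^3$ maps into $G$, so there are at most $(2m)^{5/2}$ candidates. Step~(1) is essential here. If $G$ is a star, then $m^2$ frames send both $X_1$ and $X_4$ to the center, and without Step~(1) they would yield $m^3$ candidates.
\end{example}

\section{Serial and Map-Reduce Computation Cost}
\label{cost-sect}

\subsection{Counting the Work of All Reducers}

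\begin{theorem}
\label{main-th}
Let $S$ be a $p$-node sample graph that has a decomposition with $q$ single nodes. In the model of Section~\ref{costs-subsect}, for every data graph, every number of buckets $b$, and every hash function, the reducers together output each instance of $S$ exactly once, with computation cost
\[
O\bigl(n^qm^{(p-q)/2}+C\bigr).
\]
If $b=O(\sqrt m)$, this cost is $O(n^qm^{(p-q)/2})$. In particular, that is the running time of the serial algorithm.
\end{theorem}

\begin{proof}
A one-to-one map $f\in\Hom(S)$ can be a candidate only at the reducer $h\circ f$. It is a candidate there exactly once, because its restriction to $S^-$ passes Step~(1), and $f(Z_i)$ lies in both of the lists compared in Step~(2). Two such maps give the same instance if and only if they differ by an automorphism of $S$. So Step~(4) outputs each instance once.

Reducer $r$ holds all edges between buckets $r(X)$ and $r(Y)$ for $X\ne Y$. In time linear in its input, it builds the edge index, the lists for Step~(2), and the list of permitted ordered edges for each matching edge. These preparations cost $O(C)$ in all. Afterwards it spends constant time per frame and per candidate. Put $T=n^q(2m)^{(p-q)/2}$. Since $2m\le n^2$, we have $(2m)^{p/2}\le T$.

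\emph{Candidates.} Fix $g\in\Hom(S^-)$. The reducers that visit $g$ are obtained by choosing a bucket independently for each single node and each $Z_i$. The list of such a node depends only on $g$ and on its own bucket. Summed over the $b$ buckets, its length is $n$ for a single node, and by \eqref{bucket-eq} it is at most $\min\{d(g(U_i)),d(g(V_i))\}$ for $Z_i$. Multiplying these sums, we see that $g$ yields at most $n^q\mu(g)$ candidates at all reducers together. By Lemma~\ref{paths-lemma}, there are at most $T$ candidates.

\emph{Frames.} A frame fixes $2t$ entries of $r$, so there are at most $(2m)^tb^{p-2t}$ visits to frames. If $b^2\le2m$, this number is at most $(2m)^{p/2}\le T$. If $b^2>2m$ and $t\ge1$, it is at most $2mb^{p-2}\le2C$. If $t=0$, each reducer that is run visits one frame, and at most $C$ reducers are run.

The computation cost is therefore $O(T+C)$. Finally, let $b=O(\sqrt m)$. The edges contribute $O(mb^{p-2})=O(m^{p/2})$ to $C$. The nodes are sent only if $q\ge1$, and they contribute $O(nb^{p-1})=O(nm^{(p-1)/2})$. Both amounts are $O(T)$, again because $2m\le n^2$.
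\end{proof}

\noindent\emph{Remark.} The term $C$ is the time needed to read the input, so it cannot be dropped for all $b$. For example, if $q=0$ and $p\ge3$, then $C\ge mb^{p-2}$, which is $O(m^{p/2})$ only when $b=O(\sqrt m)$.

\subsection{Comparison of the Proofs}
\label{compare-subsect}

The proof in \cite{AFU} has four stages. It counts certain 2-paths, using the degree order and separate cases for high and low degrees (Lemma~7.1 there). It proves a lemma for composing enumeration algorithms (Lemma~6.1). It applies that lemma repeatedly, first to odd cycles and then to $S$ (Theorems~7.1 and~7.2). It obtains convertibility from the premise that random data is spread evenly (Theorem~6.1). Lemma~\ref{paths-lemma} and inequality~\eqref{bucket-eq} take the place of all four.

The first stage has a well-known shortcut: in the degree order, each node has at most $\sqrt{2m}$ later neighbors (see \cite[Lemma~2.2]{FGP}). This gives the shortest earlier proof of the serial bound that we know. It still has to construct the order and to try each rotation of each cycle. It also leaves convertibility to a second argument, since a reducer sees only its local degrees. In our proof, the node $Z_i$ is fixed before the data is seen, and by \eqref{bucket-eq} the serial count of candidates already bounds the parallel count. Compared with \cite{NRR}, we need no fractional covers and no induction on the attributes.

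In \cite{AFU}, each reducer runs the serial algorithm on its whole subgraph. Under the premise of evenly spread data, our serial algorithm can be used in that way too, because
\[
b^p(n/b)^q(m/b^2)^{(p-q)/2}=n^qm^{(p-q)/2}.
\]
Keeping each node of $S$ in its own bucket is what lets us do without the premise.

\begin{example}
Let $S$ be the square, decomposed into two pairs. Let $G$ be a star with center $u$ and with $m_j$ leaves in bucket $j$. Each of the $b^2$ reducers $[h(u),j,*,*]$ receives at least $m_j$ edges. If every reducer tried all pairs of its edges, the total would be at least $b^2\sum_jm_j^2\ge bm^2$, for any $h$. Our algorithm visits each of the $4m^2$ frames once.
\end{example}

\section{Optimality and Bounded Degree}
\label{extra-sect}

\subsection{Meeting the Lower Bound}

Suppose $S$ has no node of degree zero. Let $\delta$ be the maximum of $|A|-|N(A)|$ over all sets $A$ of nodes of $S$, where $N(A)$ is the set of nodes with a neighbor in $A$. Alon \cite[Theorem~A]{Alon81} proved that the largest number of instances of $S$ in a graph with $m$ edges is $\Theta(m^{(p+\delta)/2})$. A standard matching argument shows that Theorem~\ref{main-th} meets this bound.

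\begin{corollary}
If neither $S$ nor $G$ has a node of degree zero and $b=O(\sqrt m)$, then for a suitable decomposition of $S$ the computation cost is $O(m^{(p+\delta)/2})$.
\end{corollary}

\begin{proof}
By the defect form of Hall's theorem, all but $\delta$ nodes of $S$ can be assigned distinct neighbors. Draw an arc from each of these $p-\delta$ nodes to its assigned neighbor. The arcs partition the nodes into directed cycles and $\delta$ directed paths, where a path may be a lone node. Keep the odd cycles, cut the even cycles into pairs, and cut each path into pairs and at most one single node. Then $q\le\delta$. As $n\le2m$, we have $n^qm^{(p-q)/2}=O(m^{(p+\delta)/2})$.
\end{proof}

\subsection{Data Graphs with a Degree Limit}

Theorem~7.3 of \cite{AFU} gives an $O(m\Delta^{p-2})$ serial algorithm for connected $S$ and maximum degree $\Delta$. Its conversion there asks that $\Delta/b$ be large, for instance $\Omega(\log n)$. If we run the same search and count by partial maps, that condition is not needed.

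\begin{theorem}
Let $S$ be connected, and let $G$ have maximum degree at most $\Delta$. In the model of Section~\ref{costs-subsect}, with only edges sent, the instances of $S$ can be listed with computation cost $O(m\Delta^{p-2}+C)$ for every $b$ and $h$. If $b=O(\Delta)$, this cost is $O(m\Delta^{p-2})$.
\end{theorem}

\begin{proof}
Number the nodes of $S$ as $X_1,\ldots,X_p$ so that each node after the first has an earlier neighbor, which we call its parent. Reducer $r$ maps $(X_1,X_2)$ to each ordered edge from bucket $r(X_1)$ to bucket $r(X_2)$. For $k=3,\ldots,p$, it maps $X_k$ to each node of $\Gamma_{r(X_k)}(u)$, where $u$ is the image of the parent of $X_k$. It applies Step~(4) to each complete map, so every instance is output once, as before.

At most $2m\Delta^{k-2}$ maps of $X_1,\ldots,X_k$ arise, and each takes constant time at each of $b^{p-k}$ reducers. The sum over $k$ is $O(m\Delta^{p-2}+mb^{p-2})$. The preparations cost $O(C)$, and $C=\Theta(mb^{p-2})$.
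\end{proof}

\section{Conclusions and Open Problems}

An odd cycle lies between two even paths, and the geometric mean of their counts bounds the number of candidates in a direct search. Dividing the nodes into buckets cannot increase that number. These two facts give the serial bound of \cite{AFU} and, for $O(\sqrt m)$ buckets, its convertibility on every data graph. We leave two questions.
\begin{itemize}
\item Theorem~\ref{main-th} bounds the total work, and a single reducer may still do most of it. Is there an equally short argument that also balances the work on skewed data?
\item The decomposition into edges and odd cycles is special to graphs. Does deleting and splitting a node have a useful analogue for relations with more than two attributes?
\end{itemize}

\end{document}
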